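# THE PRICE OF AN UNKNOWN ARCHITECTURE: SHARP GLOBAL GUARANTEES FOR MODEL-HETEROGENEITY FEDERATED LEARNING VIA JOINT PROBING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In model-heterogeneity federated learning (FL), each client uses a masked copy of shared weights, and the goal is to choose both weights and masks well. The convergence theorem of the FedMAP paper compares training with the optimal masks. It contains an uncontrolled mismatch term, and it gives a rate only when those masks are already known. We remove this requirement. Our algorithm, FedProbe, learns a joint distribution of weights and masks under partial participation, and no client ever exceeds its capacity. For smooth, possibly nonconvex losses, it approaches the *global* optimum over weights and masks at rate $O(1/\sqrt T)$, up to an error

$$\tfrac12\big(\ell-\mu+\tilde O(\ell/\sqrt k)\big)R^2 .$$

Here $\ell$ bounds the curvature along single coordinates from above, $\mu$ bounds all curvature from below, $k$ is the smallest capacity, and $R$ is the root-mean-square norm of the optimal submodels. Both parts of this error are necessary. Any coefficient below $\ell-\mu$ requires exponentially many gradient queries, and improving the order $\ell/\sqrt k$ is NP-hard even for isotropic quadratics.

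## 1 INTRODUCTION

Federated learning (McMahan et al., 2017) trains one model across many devices, some of which may be too small to hold it. A standard remedy gives each device a submodel and averages each parameter over the devices that hold it. The submodels may be static (Diao et al., 2021) or may roll through the model (Alam et al., 2022). The final loss then depends on the masks as well as on the weights.

The FedMAP paper (Anonymous, n.d.) studies this dependence. Its Theorem 3.3 is a descent inequality for the loss under the optimal masks $\mathcal M_*$, with an error that measures how far the gradients under the current masks are from those under $\mathcal M_*$. Its Corollary 3.4 gives an $O(1/\sqrt T)$ stationarity rate if the current masks equal $\mathcal M_*$. The paper then proposes to learn masks with a straight-through estimator, but gives no guarantee for that procedure. This leaves a basic question: *how close to the joint optimum can training get when the optimal masks are unknown?*

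Three features make this difficult. The search over masks is combinatorial. Weight sharing couples the clients through a constraint that is nonconvex even at full capacity. Finally, a client cannot evaluate the dense models that arise in a convex relaxation.

We randomize weights and masks together, which turns the constraints into a polytope. We then show that gradients at *sampled* submodels suffice to optimize over this polytope, with no loss in the leading constant.

**Contribution.** Our results are the following.

- We bound the loss of the returned submodels against every feasible choice of bounded weights and masks, including the global optimum (Theorem 3.3). The theorem assumes only smoothness. It needs no knowledge of the optimal masks, and no bound on gradients, data heterogeneity or masking error.
- Following FedProbe with ordinary partial averaging gives one model that has both this loss guarantee and $O(1/\sqrt T)$ stationarity (Corollary 3.4). We also obtain a descent inequality with an explicit mismatch term (Corollary 3.5).
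- We prove that the coefficient $\ell-\mu$ is exactly optimal among algorithms with subexponentially many queries (Theorem 5.1). The remaining floor is optimal for polynomial-time algorithms up to $\sqrt{\log k}$, unless NP = RP (Theorem 5.2).

## 2 RELATED WORKS

**Convergence of Submodel Training.** Zhou et al. (2023) and Wu et al. (2024) bound the gradient of the full model up to a masking error. In the latter work, which allows partial participation, this error is proportional to $\frac NT\sum_t\delta_t^2\|x_t\|^2$, with $\delta_t$ supplied by an assumption. Afzal et al. (2026) choose masks that minimize a surrogate of this error, under ranking and monotonicity assumptions. Demidovich et al. (2023) and Deng et al. (2025) analyze the objective induced by a prescribed mask distribution or schedule. To our knowledge, none of these works controls the gap to the joint optimum over shared weights and client masks.

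**Sparse Optimization.** With one client, our problem is sparsity-constrained minimization. Beck & Eldar (2013) showed that coordinate-wise optimality gives stationarity conditions with a local smoothness constant in place of the global one. Shalev-Shwartz et al. (2010) trade accuracy for sparsity using random sparsification and greedy selection. For strongly convex losses, enlarging the support by a factor of order the condition number removes the gap (Axiotis & Sviridenko, 2021), and Lin et al. (2026) give conditional hardness for that dependence. With shared weights, our lower bound persists even at full capacity. For one client, our relaxation is closely related to the $k$-support norm (Argyriou et al., 2012).

**Randomized Relaxations.** The closest technique is that of Bonnans et al. (2022). They replace each decision by a distribution, bound the rounding error by a variance, and develop a stochastic Frank–Wolfe method. They treat a convex function of an aggregate over a product set. We use their randomization idea, and handle nonconvex losses, hard capacities and partial gradient access, with an optimal constant. Straight-through gradients come from Bengio et al. (2013), and Li et al. (2017) prove error floors for such training with quantized weights. Our server step is composite mirror descent (Duchi et al., 2010).

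**Lower Bounds.** Hiding a random direction from an oracle is a classical method (Nemirovski & Yudin, 1983). A relative loss of order $1/\sqrt k$ also occurs in maximum multi-coverage (Barman et al., 2020), which suggested Theorem 5.2.

## 3 PRELIMINARY AND THEORETICAL ANALYSIS ON THE JOINT OPTIMUM

There are $N$ clients. Client $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$ and a capacity $k_i\in\{1,\dots,d\}$. Masks $\mathcal M_i\in\{0,1\}^d$ are *feasible* if $\|\mathcal M_i\|_1\le k_i$ for all $i$. The objective is

$$F(x,\mathcal M)=\frac1N\sum_{i=1}^N F_i(x\odot\mathcal M_i). \tag{1}$$

Fix $B>0$. Let $(x_*,\mathcal M_*)$ minimize (1) over feasible masks and $\|x\|_\infty\le B$, and call its value $F_*$. If (1) has a minimizer over unrestricted weights, any sufficiently large $B$ recovers its value.

Write $k=\min_i k_i$, $\bar k=\max_i k_i$ and $\gamma=k/d$. For tuples $z=(z_1,\dots,z_N)$ of vectors, let $\langle z,z'\rangle_N=\frac1N\sum_i\langle z_i,z_i'\rangle$, with norm $\|\cdot\|_N$. We write $x\odot\mathcal M$ for the tuple $(x\odot\mathcal M_i)_i$. In each round, a uniformly random set $\mathcal A$ of $A$ clients participates. As in the FedMAP analysis, clients compute exact masked gradients.

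**Partial Averaging.** Let $N_j=\sum_i\mathcal M_{ij}$. Each participant takes $K$ gradient steps of size $\eta_l$ on its submodel. For each coordinate $j$ held by some participant, the server averages the changes of the participating holders. It multiplies this average by

$$(\eta_s)_j=\binom NA\Big/\left[\binom NA-\binom{N-N_j}{A}\right]$$

and adds the result to $x_j$.

Let $\bar\nabla F(x,\mathcal M)$ be the vector whose $j$-th entry averages $\partial_jF_i(x\odot\mathcal M_i)$ over all holders of $j$, with value zero if there are none. Theorem 3.3 of the FedMAP paper states that

$$
\begin{aligned}
\mathbb EF(x_{t+1},\mathcal M_*)\le{}& F(x_t,\mathcal M_*)-\tfrac{\eta_lK}2\|\bar\nabla F(x_t,\mathcal M_*)\|^2+O(\eta_l^2K^2G^2)\\
&+\eta_lK\,\mathbb E\big\|(\bar\nabla F(x_t,\mathcal M^t)-\bar\nabla F(x_t,\mathcal M_*))\odot\mathbf 1_{\{\bar\nabla F(x_t,\mathcal M_*)\ne0\}}\big\|^2,
\end{aligned}\tag{2}
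$$

where $G$ bounds all gradients. We do not use (2). We measure stationarity by

$$\mathcal G(x,\mathcal M)=\sum_j\frac{N_j}N\,\bar\nabla_jF(x,\mathcal M)^2 .$$

The weights arise because $\partial_jF=(N_j/N)\bar\nabla_jF$. Note that $\|\nabla_xF\|^2\le\mathcal G$ and $\|\bar\nabla F\|^2\le N\mathcal G$.

**Case study: Two quadratics.** Take $N=1$.

First, let $F_1(w)=\frac L2(\langle w,\mathbf 1_S\rangle/\sqrt k-R)^2$ with $|S|=k$. A feasible submodel of norm $R$ has loss zero. If training starts at zero and its masks miss $S$, the loss stays at $LR^2/2$. The last term of (2) is then twice the descent term.

Second, let $d=2k$ and $F_1(w)=\frac12\|w-(\mathbf 1,\frac12\mathbf 1)\|^2$. Take $x=(0,\frac12\mathbf 1)$ and the mask on the second half. These weights are optimal for this mask, and this mask is optimal for these weights. Yet the loss is $k/2$, while the optimum is $k/8$. So even exact alternating minimization is insufficient.

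**Assumption 3.1 (Smoothness).** Each $F_i$ is nonnegative and has an $L$-Lipschitz gradient.

The smoothness condition is the masked smoothness of the FedMAP paper, taken over all masks. Among our upper bounds, only Corollary 3.4 uses nonnegativity.

**Definition 3.2 (Curvature bounds).** Numbers $-L\le\mu\le\ell\le L$ with $\ell>0$ are *curvature bounds* if, for all $i,j$, all $w,u\in\mathbb R^d$ and all $s\in\mathbb R$,

$$F_i(w+se_j)\le F_i(w)+s\,\partial_jF_i(w)+\tfrac\ell2s^2, \tag{3}$$

$$F_i(w+u)\ge F_i(w)+\langle\nabla F_i(w),u\rangle+\tfrac\mu2\|u\|^2. \tag{4}$$

This is not an extra assumption, since $(\ell,\mu)=(L,-L)$ always qualifies. Often $\ell$ is far smaller than $L$. For least squares with features bounded by $d^{-1/2}$, one can take $(\ell,\mu)=(1/d,0)$, while $L$ can be $1$.

From now on, let

$$G=\max_i\|\nabla F_i(0)\|+2LB\sqrt{\bar k}.$$

If the gradients are uniformly bounded, any positive bound on them may be used as $G$ instead.

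The algorithm accepts an *anchor* $c=(c_1,\dots,c_N)$, which is an arbitrary guess of the submodels. It may be zero, or it may come from a pretrained model.

**Theorem 3.3.** *Let Assumption 3.1 hold with curvature bounds $(\ell,\mu)$. Fix an anchor $c$, a radius $R>0$, a slack $\delta\in(0,\frac12]$, and a spacing $h>0$ with $B/h$ an integer. Run Algorithm 1 for $T$ rounds with*

$$\eta=\min\Big\{\frac1L,\ \frac RG\sqrt{\frac{A\gamma\delta}{2NT}}\Big\}.$$

*In each round, participant $i$ computes at most one masked gradient, on at most $k_i$ coordinates. The output masks are always feasible. For every feasible pair $(y,\mathcal M')$ with $\|y\|_\infty\le B$ and $\|y\odot\mathcal M'\|_N\le R$,*

$$\mathbb EF(\hat x,\hat{\mathcal M})\le F(y,\mathcal M')+\frac{\ell-\mu}2\,\|y\odot\mathcal M'-c\|_N^2+\mathcal E, \tag{5}$$

*where*

$$\mathcal E=\frac{LR^2}T+3GR\sqrt{\frac N{A\gamma\delta T}}+\delta\ell R^2+5GB\sqrt{\bar k}\,e^{-\delta^2k/16}+\frac{\ell h^2\bar k}8 . \tag{6}$$

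To simplify (6), put $\iota=\log\big(e+5GB\sqrt{k\bar k}/(\ell R^2)\big)$. If $k\ge64\iota$, choose $\delta=4\sqrt{\iota/k}$ and $h^2\le R^2/(\bar k\sqrt k)$. The last three terms then total at most $6\ell R^2\sqrt{\iota/k}$. Taking $c=0$ and $(y,\mathcal M')=(x_*,\mathcal M_*)$ gives the bound in the abstract.

**Corollary 3.4 (Global loss and stationarity).** *Suppose $R\ge\|x_*\odot\mathcal M_*\|_N$, and set*

$$U=F_*+\tfrac{\ell-\mu}2\|x_*\odot\mathcal M_*-c\|_N^2+\mathcal E .$$

*Fix $\theta\in(0,1]$ and $K\ge1$. Starting from $\hat x$, run $T$ rounds of partial averaging with masks $\hat{\mathcal M}$ and $\eta_l=\frac1{KL}\sqrt{\theta A/(2NT)}$. If $\bar x$ is uniform among the iterates $x_0,\dots,x_{T-1}$, then*

$$\mathbb EF(\bar x,\hat{\mathcal M})\le e^\theta U,\qquad \mathbb E\,\mathcal G(\bar x,\hat{\mathcal M})\le8LU\sqrt{\frac N{\theta AT}} .$$

**Corollary 3.5 (Descent against unknown masks).** *Let $(x,\mathcal M)$ be any current model, and use the anchor $c=x\odot\mathcal M$. Let $\mathcal M'$ be feasible, for example $\mathcal M'=\mathcal M_*$. If $y=x-\bar\nabla F(x,\mathcal M')/(5L)$ satisfies the two size bounds of Theorem 3.3, then*

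$$\mathbb EF(\hat x,\hat{\mathcal M})\le F(x,\mathcal M')-\frac{\mathcal G(x,\mathcal M')}{10L}+(\ell-\mu)\|x\odot(\mathcal M'-\mathcal M)\|_N^2+\mathcal E .$$

**Remark 3.6.** The left side of (2) is a loss under masks that the clients cannot obtain. The left sides above concern the submodels actually returned. Also, the mismatch in (2) can be of order $G^2$ even for isotropic quadratics, where our coefficient $\ell-\mu$ is zero. In the first case study, $(\ell,\mu)=(L/k,0)$, and (5) gives loss at most $LR^2/(2k)+\mathcal E$. In the second, $\ell=\mu$, and (5) gives $k/8+O(\sqrt{k\log k})$ for large $T$. For strongly nonconvex losses, the second term of (5) can be large unless the anchor is good. Section 5 shows that this is unavoidable.

## 4 FEDPROBE: AN APPROACH FOR JOINT WEIGHT AND MASK PROBING

FedMAP alternates between deterministic weights and a probabilistic mask. FedProbe maintains a single distribution over both.

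### 4.1 PROBLEM FORMULATION AND SAMPLING RULE

Let $V=h\mathbb Z\cap[-2B,2B]$. The variable $\pi_{jv}$ is the probability that weight $j$ equals $v\in V$. The variable $p_{ijv}$ is the probability that this happens and that client $i$ holds the weight. Let $\mathcal P$ be the polytope of all $\nu=(\pi,p)$ with

$$\sum_v\pi_{jv}=1,\qquad0\le p_{ijv}\le\pi_{jv},\qquad\sum_{j,v}p_{ijv}\le(1-\delta)k_i. \tag{7}$$

To sample $(X,\mathcal M)\sim\nu$, treat the coordinates $j$ independently. Draw $X_j\sim\pi_j$, and given $X_j=v$, draw $\mathcal M_{ij}\sim\mathrm{Bern}(p_{ijv}/\pi_{jv})$ for each $i$. Every sample obeys weight sharing.

The tuple $Z=X\odot\mathcal M$ has mean $m(\nu)$ and variance $\mathrm{Var}(\nu)=\mathbb E\|Z-m(\nu)\|_N^2$, where

$$m_{ij}(\nu)=\sum_vv\,p_{ijv},\qquad\mathrm{Var}(\nu)=\frac1N\sum_{i,j,v}v^2p_{ijv}-\|m(\nu)\|_N^2 .$$

### 4.2 LEARNING

**Gradients at Sampled Submodels.** The mean $m_i(\nu)$ is usually dense, so client $i$ cannot evaluate its gradient there. The next inequality shows that the straight-through gradient is enough.

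**Proposition 4.1.** *Let $Y\in\mathbb R^d$ have finite support, independent coordinates and mean $m$. For every $z\in\mathbb R^d$,*

$$\mathbb EF_i(Y)-F_i(z)\le\langle\mathbb E\nabla F_i(Y),m-z\rangle-\tfrac\mu2\|m-z\|^2+\tfrac\ell2\mathbb E\|Y-m\|^2 .$$

The proof, in Appendix A, compares $Y$ with $z+(Y-m)$, a copy of the competitor that carries the same noise. The variance is therefore paid only once, and no bound on $\mathbb E\nabla F_i(Y)-\nabla F_i(m)$ is needed. This is what yields the sharp constant.

**Probing Within Capacity.** Client $i$ reserves $r_i=\lceil\delta k_i/2\rceil$ slots for a uniformly random set $I_i\subseteq[d]$ of size $r_i$. If $\|\mathcal M_i\|_1\le k_i-r_i$, it adds $I_i$ to its mask and gives the new coordinates weight zero. One masked gradient then reveals $\nabla F_i(Z_i)$ on $I_i$. The server sets

$$g_i=\frac{Nd}{Ar_i}\,\mathbf 1_{I_i}\odot\nabla F_i(Z_i). \tag{8}$$

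If the client does not participate, or its sampled mask is too large, then $g_i=0$.

**Updating the Distribution.** Define the nonnegative regularizer

$$\Psi(\nu)=\tfrac\ell2\mathrm{Var}(\nu)+\tfrac{\ell-\mu}2\|m(\nu)-c\|_N^2 .$$

Writing $m_t=m(\nu_t)$, the server minimizes

$$J_t(\nu)=\langle g_t,m(\nu)\rangle_N+\Psi(\nu)+\tfrac1{2\eta}\|m(\nu)-m_t\|_N^2 . \tag{9}$$

This function is affine in $\nu$ plus $\frac12(1/\eta-\mu)\|m(\nu)\|_N^2$. Since $\eta\le1/L$, minimizing it over $\mathcal P$ is a convex quadratic program.

### 4.3 ALGORITHM DESIGN

**Algorithm 1** FedProbe

1. Choose $\nu_0\in\mathcal P$ with $p=0$.
2. For $t=0,\dots,T-1$:
   - Independently draw $(X,\mathcal M)\sim\nu_t$, the participants $\mathcal A$, and the probe sets $I_i$.
   - Send $X\odot\mathcal M_i$ and $I_i$ to each $i\in\mathcal A$ with $\|\mathcal M_i\|_1\le k_i-r_i$.
   - Form $g_t$ from the replies by (8).
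   - Choose $\nu_{t+1}\in\arg\min_{\mathcal P}J_t$.
3. Draw $t$ uniformly from $\{0,\dots,T-1\}$, and draw a fresh $(\hat x,\hat{\mathcal M})\sim\nu_t$.
4. Replace each mask that exceeds its capacity by the empty mask, and return the pair.

**Cost.** Clients keep no state, and they exchange $O(k_i)$ numbers per round. The server does more work than in partial averaging, since (9) has $O(NdB/h)$ variables. An exact solution is unnecessary. If $\langle\nabla J_t(\nu_{t+1}),\nu_{t+1}-\nu\rangle\le\zeta$ for all $\nu\in\mathcal P$, the proof gives (5) with $\zeta$ added.

## 5 LOWER BOUNDS

### 5.1 THE COEFFICIENT $\ell-\mu$ IS EXACT

We give the algorithm more power than FedProbe uses. A *query* returns $F_i(w)$ and the full gradient $\nabla F_i(w)$, for any chosen client and any $w\in\mathbb R^d$. Only the output masks must be feasible, and the output weights are unrestricted.

**Theorem 5.1.** *Fix $\ell>0$, $\mu<\ell$ and $0\le\lambda<\ell-\mu$, and put $L=\max\{\ell,|\mu|\}$. There are integers $b,N_0\ge2$ and a constant $\alpha>0$ with the following property. Consider either setting:*

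- *(a) any fixed $N$, with $d=bn$, $k_i=n$ and $c=0$;*
- *(b) any fixed $N\ge N_0$, with $d=2n$, full capacities $k_i=d$, $c_1=\frac12\mathbf 1$, and $c_i=\mathbf 1$ for $i\ge2$.*

*For all large $n$ and every randomized algorithm making at most $e^{\alpha n}$ queries, there are losses satisfying Assumption 3.1, (3) and (4), and a feasible pair $(y,\mathcal M')$ with $\|y\|_\infty\le1$, such that*

$$\mathbb EF(\hat x,\hat{\mathcal M})\ge F(y,\mathcal M')+\frac\lambda2\|y\odot\mathcal M'-c\|_N^2+\frac{\alpha n}N . \tag{10}$$

*In (a), the pair can be taken to be a global optimum for $B=1$. The losses satisfy $\|\nabla F_i(0)\|=O(\sqrt n)$. If $\mu\le0$, their gradients can be made $O(\sqrt n)$ everywhere.*

On these instances, $G$ and $R$ are $O(\sqrt n)$. For any fixed $\epsilon>0$ and large $n$, Theorem 3.3 therefore gives $\mathcal E\le\epsilon n$ after a number of rounds independent of $n$. So the coefficient $\ell-\mu$ is reached in a constant number of rounds, while every smaller coefficient needs exponentially many queries.

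The case $(\ell,\mu)=(L,-L)$ shows sharpness under the two assumptions of the FedMAP paper. Setting (b) shows that weight sharing alone forces the same price.

### 5.2 THE ORDER $\ell/\sqrt k$ IS NECESSARY

When $\ell=\mu$, the losses are isotropic quadratics and the second term of (5) vanishes. The remaining floor is a computational obstruction.

**Theorem 5.2.** *There is an absolute constant $c_0>0$ such that the following holds for every fixed even $k\ge2$. Given capacities $k_i=k$ and losses $F_i(w)=\frac12\|w-a_i\|^2$, where $a_i\in\{0,\pm1\}^d$ has $2k$ nonzero entries, it is NP-hard to distinguish between these cases:*

- *the minimum of (1) is $k/2$, and it is attained by a pair with $\|x\|_\infty=1$ and $\|x\odot\mathcal M\|_N^2=k$;*
- *every feasible pair has loss at least $k/2+c_0\sqrt k$.*

Here $\ell=\mu=B=1$, $R^2=k$ and $G\le4\sqrt k$. By Markov's inequality, a polynomial-time algorithm with expected gap at most $\frac{c_0}3\ell R^2/\sqrt k$ would imply NP = RP. For large $k$, the floor in Theorem 3.3 on these instances is $O(\ell R^2\sqrt{(\log k)/k})$.

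## 6 CONCLUSION

Federated submodel training can compete with the joint optimum over weights and masks without knowing the optimal architecture. The worst-case price has the exact coefficient $\ell-\mu$, together with a capacity term determined up to $\sqrt{\log k}$. We do not claim that the dependence on $T$ is optimal, and we have not tested the method experimentally. Closing the logarithmic gap and reducing the server's cost remain open.

## A PROOF OF PROPOSITION 4.1

Let $\Xi=Y-m$. The difference $(z+\Xi)-Y=z-m$ is deterministic, so (4) gives

$$\mathbb EF_i(z+\Xi)\ge\mathbb EF_i(Y)+\langle\mathbb E\nabla F_i(Y),z-m\rangle+\tfrac\mu2\|z-m\|^2 .$$

Put $w_j=z+\sum_{l\le j}\Xi_le_l$. The variable $\Xi_j$ has mean zero and is independent of $w_{j-1}$. Hence (3) gives $\mathbb EF_i(w_j)\le\mathbb EF_i(w_{j-1})+\frac\ell2\mathbb E\Xi_j^2$. Summing over $j$,

$$\mathbb EF_i(z+\Xi)\le F_i(z)+\tfrac\ell2\mathbb E\|\Xi\|^2 .$$

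The two displays prove the claim. ∎

## B PROOF OF THEOREM 3.3

The claims about capacities hold by construction. Write

$$z=y\odot\mathcal M',\qquad\xi=e^{-\delta^2k/8},\qquad\omega=\frac{2N}{A\gamma\delta}.$$

**Lemma B.1 (Representing the competitor).** *There is $\nu'\in\mathcal P$ with $m(\nu')=z$ and*

$$\Psi(\nu')\le\tfrac{\ell-\mu}2\|z-c\|_N^2+\delta\ell R^2+\tfrac18\ell h^2\bar k .$$

*Proof.* The number $y_j/(1-\delta)$ lies in $[-2B,2B]$. Let $\pi_j$ be the law of its unbiased rounding to the adjacent points of $V$. This law has variance at most $h^2/4$. Set $p_{ijv}=(1-\delta)\mathcal M'_{ij}\pi_{jv}$. Then (7) holds and $m(\nu')=z$.

If $\mathcal M'_{ij}=0$, then $Z_{ij}=0$. Otherwise the variance of $Z_{ij}$ is at most

$$(1-\delta)\Big(\frac{y_j^2}{(1-\delta)^2}+\frac{h^2}4\Big)-y_j^2\le2\delta y_j^2+\frac{h^2}4 .$$

Thus $\mathrm{Var}(\nu')\le2\delta R^2+h^2\bar k/4$. ∎

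**Lemma B.2 (Probing and overflow).** *Fix $\nu\in\mathcal P$. Let $Z$ be sampled from $\nu$, let $g$ be given by (8), and put $\bar g_i=\mathbb E\nabla F_i(Z_i)$. Then:*

1. *$\mathbb E\|g\|_N^2\le\omega G^2$;*
2. *$|\langle\bar g-\mathbb Eg,\,m(\nu)-z\rangle_N|\le3GB\sqrt{\bar k\xi}$;*
3. *Step 4 of Algorithm 1, applied to a sample from $\nu$, increases the expected loss by at most $2GB\sqrt{\bar k\xi}$.*

*Proof.* Let $W_i=\|\mathcal M_i\|_1$. This is a sum of independent Bernoulli variables, with mean and variance at most $(1-\delta)k_i$. Bernstein's inequality gives

$$\Pr\big(W_i>(1-\tfrac\delta2)k_i\big)\le\exp\Big(-\frac{(\delta k_i/2)^2}{2((1-\delta)k_i+\delta k_i/6)}\Big)\le\xi. \tag{11}$$

This event contains $\{W_i\ge k_i\}$. It also contains $\{W_i>k_i-r_i\}$, because $W_i$ is an integer and $r_i<\delta k_i/2+1$.

Let $\Gamma_i=\sup\{\|\nabla F_i(w)\|:\|w\|\le\|Z_i\|\}$. We have $\Gamma_i\le\|\nabla F_i(0)\|+L\|Z_i\|$ and $\|Z_i\|^2\le4B^2W_i$. Minkowski's inequality gives $\mathbb E\Gamma_i^2\le G^2$. The same bound is immediate when $G$ is a uniform gradient bound.

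For part 1, a given client participates and probes a given coordinate with probability $Ar_i/(Nd)$, independently of $(X,\mathcal M)$. Therefore $\mathbb E\|g_i\|^2\le\frac{Nd}{Ar_i}G^2\le\omega G^2$.

For part 2, the same independence gives

$$\bar g_i-\mathbb Eg_i=\mathbb E\big[\nabla F_i(Z_i)\mathbf 1\{W_i>k_i-r_i\}\big].$$

By Cauchy–Schwarz and (11), this vector has norm at most $G\sqrt\xi$. The claim follows from $\|m_i(\nu)\|\le2B\sqrt{k_i}$ and $\|z_i\|\le B\sqrt{k_i}$.

For part 3, independence of the coordinates gives

$$\mathbb E[W_i\mathbf 1\{W_i>k_i\}]=\sum_j\Pr(\mathcal M_{ij}=1)\Pr(W_i-\mathcal M_{ij}\ge k_i)\le k_i\xi .$$

Since $F_i(0)-F_i(Z_i)\le\Gamma_i\|Z_i\|\le2B\Gamma_i\sqrt{W_i}$, Cauchy–Schwarz completes the proof. ∎

We now prove (5). Put $\kappa=1/\eta-\mu$, which lies in $[0,2/\eta]$, and let $D_t=\|m_t-z\|_N^2$. The quadratic part of $J_t$ is $\frac\kappa2\|m(\nu)\|_N^2$. First-order optimality of $\nu_{t+1}$ therefore gives

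$$J_t(\nu')\ge J_t(\nu_{t+1})+\tfrac\kappa2D_{t+1}.$$

Written out, this is

$$\langle g_t,m_{t+1}-z\rangle_N+\tfrac1{2\eta}\|m_{t+1}-m_t\|_N^2\le\Psi(\nu')-\Psi(\nu_{t+1})+\tfrac1{2\eta}D_t-\tfrac\kappa2D_{t+1}.$$

Add the inequality $\langle g_t,m_t-m_{t+1}\rangle_N\le\frac\eta2\|g_t\|_N^2+\frac1{2\eta}\|m_{t+1}-m_t\|_N^2$, and subtract $\frac\mu2D_t$ from both sides. We obtain

$$\langle g_t,m_t-z\rangle_N-\tfrac\mu2D_t\le\Psi(\nu')-\Psi(\nu_{t+1})+\tfrac\kappa2(D_t-D_{t+1})+\tfrac\eta2\|g_t\|_N^2. \tag{12}$$

Let $\Phi_t$ be the expected value of (1) for a sample from $\nu_t$, before Step 4. Condition on $\nu_t$, apply Proposition 4.1 to each $Z_i$, and average over clients. Then use parts 1 and 2 of Lemma B.2, inequality (12), and $\Psi\ge\frac\ell2\mathrm{Var}$. This gives

$$
\begin{aligned}
\Phi_t-F(y,\mathcal M')\le{}&\Psi(\nu')+\tfrac\eta2\omega G^2+3GB\sqrt{\bar k\xi}\\
&+\tfrac\kappa2\mathbb E[D_t-D_{t+1}]+\tfrac\ell2\mathbb E[\mathrm{Var}(\nu_t)-\mathrm{Var}(\nu_{t+1})].
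\end{aligned}
$$

The second line telescopes, with $D_0\le R^2$ and $\mathrm{Var}(\nu_0)=0$. Averaging over $t$ and using part 3 of Lemma B.2,

$$\mathbb EF(\hat x,\hat{\mathcal M})-F(y,\mathcal M')\le\Psi(\nu')+\frac{R^2}{\eta T}+\frac\eta2\omega G^2+5GB\sqrt{\bar k\xi}.$$

For $\eta=\min\{1/L,\ R/(G\sqrt{\omega T})\}$, the two middle terms total at most $LR^2/T+\frac32GR\sqrt{\omega/T}$. Lemma B.1 now gives (5) and (6). ∎

## C PROOFS OF COROLLARIES 3.4 AND 3.5

For fixed masks $\mathcal M$, define $\langle u,w\rangle_{\mathcal M}=\sum_j\frac{N_j}Nu_jw_j$. Then $\|u\|_{\mathcal M}=\|u\odot\mathcal M\|_N$ and $\mathcal G=\|\bar\nabla F\|_{\mathcal M}^2$. Averaging the smoothness inequalities of the clients gives

$$F(x+u,\mathcal M)\le F(x,\mathcal M)+\langle\bar\nabla F(x,\mathcal M),u\rangle_{\mathcal M}+\tfrac L2\|u\|_{\mathcal M}^2. \tag{13}$$

**Proof of Corollary 3.4.** Condition on $\mathcal M=\hat{\mathcal M}$ and on the current iterate $x$. Let $f_i(w)=F_i(w\odot\mathcal M_i)$ and $\beta=\eta_lK\le1/L$. Abbreviate $F=F(x,\mathcal M)$.

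Each $f_i$ is nonnegative and $L$-smooth, so $\|\nabla f_i\|^2\le2Lf_i$. Local steps do not increase $f_i$, since $\eta_l\le1/L$. Let $u_i$ be the average of the $K$ gradients that client $i$ would use if selected. Its local iterates stay within distance $\beta\sqrt{2Lf_i(x)}$ of $x$. Hence

$$\|u_i\|^2\le2Lf_i(x),\qquad\|u_i-\nabla f_i(x)\|^2\le2L^3\beta^2f_i(x).$$

Write the server update as $x^+=x-\beta\hat u$. A coordinate with $N_j\ge1$ has a participating holder with probability $1/(\eta_s)_j\ge A/N$. Given their number, the participating holders form a uniform subset of all holders. Using Jensen's inequality for the second moment,

$$\mathbb E\hat u_j=\frac1{N_j}\sum_iu_{ij},\qquad\mathbb E\hat u_j^2\le\frac NA\cdot\frac1{N_j}\sum_iu_{ij}^2 .$$

It follows that $\mathbb E\|\hat u\|_{\mathcal M}^2\le2LNF/A$ and $\|\mathbb E\hat u-\bar\nabla F\|_{\mathcal M}^2\le2L^3\beta^2F$. Apply (13) together with $-\langle a,b\rangle\le-\frac12\|a\|^2+\frac12\|a-b\|^2$:

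$$\mathbb EF(x^+,\mathcal M)\le F-\tfrac\beta2\mathcal G+\Big(L^3\beta^3+\frac{L^2\beta^2N}A\Big)F\le\Big(1+\frac\theta T\Big)F-\tfrac\beta2\mathcal G .$$

Theorem 3.3 bounds the initial expected loss by $U$. Therefore $\mathbb EF(x_t,\hat{\mathcal M})\le(1+\theta/T)^tU\le e^\theta U$. Summing the recursion gives

$$\frac\beta2\sum_{t<T}\mathbb E\,\mathcal G(x_t,\hat{\mathcal M})\le U+\frac\theta T\sum_{t<T}\Big(1+\frac\theta T\Big)^tU\le eU .$$

Substituting $\beta$ and using $2\sqrt2\,e<8$ completes the proof. ∎

**Proof of Corollary 3.5.** Put $s=1/(5L)$ and $\mathcal G=\mathcal G(x,\mathcal M')$. By (13),

$$F(y,\mathcal M')\le F(x,\mathcal M')-(s-\tfrac L2s^2)\mathcal G .$$

Also,

$$\|y\odot\mathcal M'-c\|_N^2\le2s^2\mathcal G+2\|x\odot(\mathcal M'-\mathcal M)\|_N^2 .$$

Insert both bounds into (5). Since $\ell-\mu\le2L$, the coefficient of $\mathcal G$ is at most $-s+\frac52Ls^2=-1/(10L)$. ∎

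## D PROOF OF THEOREM 5.1

Fix $\lambda'$ with $\lambda<\lambda'<\ell-\mu$. For $\tau\in(0,\frac12)$, put

$$\Lambda=\frac{\ell-\mu}{1+\tau},\qquad\ell'=\mu+\Lambda=\ell-\tau\Lambda .$$

Choose $\tau$ small and $b,N_0$ large enough that $\ell'>0$ and

$$\Lambda\big(\sqrt{1-1/b}-\tau\big)^2\ge\lambda',\qquad2\Lambda\big(\sqrt{1/2}-\tau\big)^2-\ell'/N_0\ge\lambda'. \tag{14}$$

**The hidden well.** Split the coordinates into $n$ blocks of size $d/n$. Let $S$ contain one independent uniform element of each block. Define the unit vector

$$u=\frac{\mathbf 1_S-(n/d)\mathbf 1}{\sqrt{n(1-n/d)}} .$$

For $\rho>0$, let $\psi_\rho(s)=\int_0^s\min\{\max\{t,0\},\rho\}\,dt$. Set

$$q(w)=\langle u,w\rangle-\frac\tau2\Big(\sqrt n+\frac{\|w\|^2}{\sqrt n}\Big),\qquad H(w)=\psi_{\sqrt n}(q(w)).$$

**Lemma D.1.** *The function $H$ has the following properties.*

1. *It is $C^1$, it is supported in $\{\|w\|\le2\sqrt n/\tau\}$, and $0\le H\le n/(2\tau)$ and $\|\nabla H\|\le\sqrt n$.*
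2. *Along every unit-speed line, its derivative is locally Lipschitz and its second derivative lies in $[-\tau,1]$ almost everywhere.*
3. *$H(\mathbf 1_S)=\frac n2(\sqrt{1-n/d}-\tau)^2$.*
4. *For each fixed $w$, both $H(w)$ and $\nabla H(w)$ vanish with probability at least $1-e^{-\tau^2n/2}$.*

*Proof.* We have $\nabla q=u-\tau w/\sqrt n$ and

$$q=\frac{\sqrt n}{2\tau}\big(1-\tau^2-\|\nabla q\|^2\big).$$

Thus $q\le\sqrt n/(2\tau)$ everywhere, and $\|\nabla q\|\le1$ wherever $q\ge0$. This proves part 1.

Along a unit-speed line, $\dot H=\psi'_{\sqrt n}(q)\dot q$ is locally Lipschitz. Almost everywhere,

$$\ddot H=\vartheta\,\dot q^2-\psi'_{\sqrt n}(q)\,\tau/\sqrt n,$$

where $\vartheta\in[0,1]$ and $\vartheta=0$ when $q<0$. Since $0\le\psi'_{\sqrt n}\le\sqrt n$, part 2 follows.

Part 3 holds because $q(\mathbf 1_S)=\sqrt n(\sqrt{1-n/d}-\tau)\in[0,\sqrt n]$.

For part 4, the AM–GM inequality gives $q(w)\le\langle u,w\rangle-\tau\|w\|$. The blocks of $u$ are independent, have mean zero, and have norm $n^{-1/2}$. Hoeffding's inequality gives $\Pr(\langle u,w\rangle>\tau\|w\|)\le e^{-\tau^2n/2}$. ∎

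Let $C=\Lambda n/(2\tau)$, and for $a\in\mathbb R^d$ define

$$f_a(w)=C+\tfrac{\ell'}2\|w-a\|^2-\Lambda H(w).$$

This function is nonnegative. Its second derivatives along unit-speed lines lie in $[\ell'-\Lambda,\ \ell'+\tau\Lambda]=[\mu,\ell]$. It therefore satisfies Assumption 3.1, (3) and (4). In each setting below, the *null instance* is obtained by deleting $H$. It does not depend on $S$, and we write $F^0$ for its objective.

**Setting (a).** Let $F_i=f_{\mathbf 1}$ for every $i$. A feasible submodel has at least $d-n$ zero entries, so

$$F^0\ge\underline F:=C+\tfrac{\ell'}2(d-n).$$

Take $y=\mathbf 1$ and $\mathcal M_i'=\mathbf 1_S$. Then $\|y\odot\mathcal M'-c\|_N^2=n$ and $\underline F-F(y,\mathcal M')=\Lambda H(\mathbf 1_S)$.

**Setting (b).** Let $F_1=f_{\mathbf 1/2}$, and let $F_i(w)=\frac{\ell'}2\|w-\mathbf 1\|^2$ for $i\ge2$. For $z=x\odot\mathcal M$, consider at each coordinate the sum

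$$(z_{1j}-\tfrac12)^2+\sum_{i\ge2}(z_{ij}-1)^2 .$$

If some client omits coordinate $j$, this sum is at least $1/4$. Otherwise it is at least $\min_s\{(s-\frac12)^2+(N-1)(s-1)^2\}=\frac14(1-\frac1N)$. Hence

$$F^0\ge\underline F:=\frac1N\Big[C+\frac{\ell'n}4\Big(1-\frac1N\Big)\Big].$$

Take $y=\mathbf 1$, $\mathcal M_1'=\mathbf 1_S$, and full masks for the other clients. Then $\|y\odot\mathcal M'-c\|_N^2=n/(2N)$ and

$$\underline F-F(y,\mathcal M')=\frac1N\Big[\Lambda H(\mathbf 1_S)-\frac{\ell'n}{4N}\Big].$$

In both settings, (14) and part 3 of Lemma D.1 give

$$\underline F\ge F(y,\mathcal M')+\tfrac{\lambda'}2\|y\odot\mathcal M'-c\|_N^2. \tag{15}$$

**Indistinguishability.** Let $\alpha=\min\{\tau^2/4,\ (\lambda'-\lambda)/8\}$. Fix the algorithm's random seed, and run it on the null instance. Its queries and its $N$ output submodels do not depend on $S$. By part 4 of Lemma D.1, $H$ and $\nabla H$ vanish at all these points, except with probability at most

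$$\varepsilon_n=(e^{\alpha n}+N)e^{-\tau^2n/2}.$$

When they vanish, induction over the queries shows that the run on the true instance is identical, and its output has loss at least $\underline F$. Otherwise the loss is still nonnegative.

Averaging over the seed and $S$ gives expected loss at least $(1-\varepsilon_n)\underline F$. This equals $\underline F-o(1)$, because $\underline F=O(n)$. Some fixed $S$ attains this bound. Now (15) and $\|y\odot\mathcal M'-c\|_N^2\ge n/(2N)$ give (10) for large $n$.

In setting (a), a global optimum for $B=1$ has loss at most $F(y,\mathcal M')$ and satisfies $\|x_*\odot\mathcal M_*\|_N^2\le n$. So (10) also holds for it.

**Gradient bounds.** Since $\nabla H(0)=0$, all gradients at zero are $O(\sqrt n)$. Suppose now that $\mu\le0$. In both the true and null instances, replace each $\frac12\|w-a\|^2$ by $\psi_\rho(\|w-a\|)$, where $\rho=2\sqrt n/\tau+2\sqrt d$.

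The losses are unchanged in a neighborhood of the support of $H$. Outside that support, their curvature lies in $[0,\ell']\subseteq[\mu,\ell]$. Their gradients are bounded by $\ell'\rho+\Lambda\sqrt n=O(\sqrt n)$. A submodel in the modified region contributes at least $\ell'\rho^2/2\ge2\ell'd$ to its client's loss, in addition to any constant $C$. Thus $F^0\ge\underline F$ still holds in both settings. The competitor's loss is unchanged, and the rest of the proof applies. ∎

## E PROOF OF THEOREM 5.2

We use the following consequence of the PCP theorem (see Håstad, 2001). For some absolute $\epsilon\in(0,1)$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\epsilon$ fraction of the clauses.

**Step 1: Balanced constraints.** We apply the standard gadget for one-in-three satisfiability, a problem introduced by Schaefer (1978), with one extra global variable $t$. Replace each clause $l_1\vee l_2\vee l_3$ by the three constraints

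$$(\neg l_1,s_1,s_2,t),\qquad(l_2,s_2,s_3,t),\qquad(\neg l_3,s_3,s_4,t).$$

Here $s_1,\dots,s_4$ are fresh variables, and each constraint requires exactly two true literals. Negating all variables preserves every constraint, so we may assume that $t$ is true.

If $l_2$ is true, take $(s_1,s_2,s_3,s_4)=(l_1,0,0,l_3)$. If $l_2$ is false and $l_1$ is true, take $(0,1,0,l_3)$. The case where $l_2$ is false and $l_3$ is true is symmetric. If all three literals are false, the outer constraints force $s_2=s_3=0$, and the middle one fails. So the three constraints can be met exactly when the clause is true.

For each constraint, add a copy with all four literals negated. For any assignment, let $\chi$ be the number of true literals in a uniformly random constraint, minus two. Then $\chi$ is symmetric and $|\chi|\le2$. In the satisfiable case, some assignment has $\chi\equiv0$. In the other case, every assignment has $\mathbb E\chi^2\ge\epsilon_0:=\epsilon/3$.

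**Step 2: Clients.** Take $r=k/2$ copies of this system on disjoint variables, and let each variable be a coordinate. Create one client for each choice of one constraint from every copy. For fixed $k$, the number of clients is polynomial. The vector $a_i$ records the signs of the $2k$ literals of client $i$, and is zero elsewhere.

Given real weights $x$, call variable $j$ true when $x_j\ge0$. Let $Y_i$ be the number of true literals of client $i$. We have

$$F_i(x\odot\mathcal M_i)=k-\tfrac12\sum_j\mathcal M_{ij}(2a_{ij}x_j-x_j^2).$$

The quantity $2a_{ij}x_j-x_j^2$ is at most $1$ at a true literal, and at most $0$ elsewhere. Therefore

$$F_i(x\odot\mathcal M_i)\ge k-\tfrac12\min\{k,Y_i\}=\tfrac k2+\tfrac12(k-Y_i)_+. \tag{16}$$

In the satisfiable case, take $x\in\{\pm1\}^d$ from a satisfying assignment, and let each client hold its $k$ true literals. This pair has loss $k/2$, which is optimal by (16), and it has $\|x\odot\mathcal M\|_N^2=k$.

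**Step 3: The gap.** In the other case, fix any $x$ and choose a client uniformly at random. Then $D=Y_i-k$ is a sum of $r$ independent symmetric variables. Each is bounded by $2$ and has variance at least $\epsilon_0$. With $\sigma^2=\mathbb ED^2\ge\epsilon_0r$,

$$\mathbb ED^4\le3\sigma^4+4\sigma^2\le7\sigma^4/\epsilon_0 .$$

Hölder's inequality gives

$$\mathbb E|D|\ge\frac{\sigma^3}{(\mathbb ED^4)^{1/2}}\ge\epsilon_0\sqrt{k/14}.$$

By symmetry, $\mathbb E(-D)_+=\frac12\mathbb E|D|$. Averaging (16) over the clients shows that every feasible pair satisfies

$$F(x,\mathcal M)\ge\frac k2+\frac{\epsilon_0}{15}\sqrt k .$$

This proves the theorem with $c_0=\epsilon_0/15$. ∎
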